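# A Short Proof of Linear-Time Shape Fitting in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in $\mathbb{R}^d$ and an integer $0\le k<d$, we seek a $k$-dimensional flat that minimizes the largest Euclidean distance to the points. Har-Peled and Varadarajan showed that, for fixed $k$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be found in $O(nd)$ time, even when $d$ is part of the input. We give a short, self-contained proof of their theorem, consisting of one lemma on Gram–Schmidt orthogonalization and one potential argument. The algorithm is deterministic and uses $nd\cdot\exp(O(5^k/\varepsilon^2))$ arithmetic operations, which improves on the original bound of $nd\cdot\exp(e^{O(k^2)}/\varepsilon^{2k+3})$.

## 1 Introduction

A *$k$-flat* is a $k$-dimensional affine subspace of $\mathbb{R}^d$. For a set $P$ of $n$ points and a flat $\mathcal F$, write $\mathcal{RD}(\mathcal F,P)=\max_{p\in P}\operatorname{dist}(\mathcal F,p)$ for the *radius* of $\mathcal F$, and let $R_k^{opt}(P)$ be the least radius of a $k$-flat. The cases $k=0$ and $k=1$ are the smallest enclosing ball and cylinder. We consider the setting in which $k$ is small and $d$ may be large.

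Exact computation is NP-hard already for lines [Meg90]. Core-set methods give a $(1+\varepsilon)$-approximation for lines [BHI02] and for $k$-flats [HV02], but the exponent of $n$ in their running times grows with $1/\varepsilon$. Har-Peled and Varadarajan [HV04] obtained time linear in $nd$. Their factor is $\exp(O(\varepsilon^{-3}\log^2\frac1\varepsilon))$ for lines and $\exp(e^{O(k^2)}/\varepsilon^{2k+3})$ in general. Their algorithm repeatedly builds a family of candidate flats from nets, and lets an oracle choose among them. Their analysis uses rotations of flats and John's ellipsoid, and tracks a distance function at every vertex of a grid in the optimal flat.

The work closest to ours is that of Panigrahy [Pan04, Section 5]. For lines, he replaced the grid analysis by a potential: the sum of the squared distances from two points on the current line to two fixed points on the optimal one. His algorithm guesses the next two points from planar meshes, finds the optimal radius by binary search, and takes $nd\cdot 2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ time. For $k$-flats he states the bound $nd\cdot\exp(e^{O(k^2)}\varepsilon^{-2}\log\frac1\varepsilon)$, referring to the techniques of [HV04] and omitting the details.

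For $0\le k<d$ and $0<\varepsilon\le1$, counting arithmetic operations and comparisons at unit cost, we prove the following.

- **Minimum radius $k$-flat.** A $k$-flat of radius at most $(1+\varepsilon)R_k^{opt}(P)$ can be computed deterministically in $nd\cdot\exp(O(5^k/\varepsilon^2))$ time (Theorem 3.1). This implies the main theorem of [HV04].

- **Minimum radius line.** For $k=1$ the time is $nd\cdot2^{O(1/\varepsilon^2)}$ (Corollary 3.2), so the sharper bound of [HV04] for lines follows from the same proof.

We describe a flat by a point $a_0$ and direction vectors $a_1,\dots,a_k$. If the flat is not good enough, let $w$ be the perpendicular from it to the farthest input point. We show that adding a small fixed multiple of $w$ or $-w$ to *one* of the $a_j$ brings the description closer to a fixed description $b_0,\dots,b_k$ of the optimal flat. There are only $2k+2$ such moves, so no nets or meshes are needed. The step scales with $w$, so no estimate of the optimal radius is needed either.

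For this to work, the $b_j$ must be near the initial $a_j$, and must generate the projections of the input onto the optimal flat with bounded coefficients. Lemma 2.2 provides both properties in a single induction, and takes the place of the rotation and ellipsoid arguments. This lemma and the restricted set of moves are the contribution of this paper.

The other ingredients are borrowed. The outer scheme of farthest points and an enumerated oracle is from [HV04]. The potential is Panigrahy's, as is the observation, for lines, that one of the tracked points must have a large error along $w$. He also uses a two-way guess for cylinders whose axis passes through a given point. The calculation for one step is the classical perceptron calculation [Nov62], and oracle-guided steps of this kind were recently used for clustering in [GMMM26]. Our starting vectors come from pivoted Gram–Schmidt, whose span is known to be a $2^{O(k)}$-approximation [HV04, Lemma 5.2]. Inducting on $k$ by projecting along a line is also the strategy of [SV12] for sums of powers of distances. The proof below does not rely on any result of these papers.

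## 2 Preliminaries

We write $\operatorname{proj}(\mathcal F,x)$ for the orthogonal projection of $x$ onto a flat $\mathcal F$, and $\|x\|$ for the Euclidean norm.

**Definition 2.1** The *greedy vectors* $a_1,a_2,\dots$ of a finite nonempty set $Q\subseteq\mathbb{R}^d$ are defined recursively. The vector $a_1$ is a longest vector of $Q$, and $a_2,a_3,\dots$ are the greedy vectors of the projection of $Q$ onto $a_1^\perp$. Ties are broken arbitrarily. If $a_1=0$, all of them are zero.

Each greedy vector takes $O(|Q|d)$ time to compute. Suppose that $Q$ lies near a subspace $L$. The projections of the greedy vectors onto $L$ may be too short to generate the projection of $Q$ with small coefficients. The next lemma repairs this by stretching them back to their original length, one at a time.

**Lemma 2.2** *Let $L$ be a $k$-dimensional linear subspace of $\mathbb{R}^d$, and let $Q$ be a finite nonempty set with $\mathcal{RD}(L,Q)\le r$. Let $a_1,\dots,a_k$ be the first $k$ greedy vectors of $Q$. There are $b_1,\dots,b_k\in L$ such that*

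*(i) $\|b_j-a_j\|\le 2^jr$ for $1\le j\le k$, and*

*(ii) for each $q\in Q$, we can write $\operatorname{proj}(L,q)=\sum_{j=1}^k\lambda_jb_j$ with all $|\lambda_j|\le1$.*

*Proof:* We use induction on $k$, the case $k=0$ being trivial. If $a_1=0$, then $Q=\{0\}$ and we take every $b_j=0$. Otherwise, choose $b_1\in L$ with $\|b_1\|=\|a_1\|$ such that $\operatorname{proj}(L,a_1)=cb_1$ for some $0\le c\le1$. (If the projection is zero, any direction in $L$ will do.) Since $a_1$ and $b_1$ have the same length,
$$\|b_1-ca_1\|=\|a_1-cb_1\|\le r. \tag{1}$$
Also $\|b_1-cb_1\|=\|a_1\|-\|cb_1\|\le r$. Hence $\|b_1-a_1\|\le 2r$, which is (i) for $j=1$.

Let $L'=L\cap b_1^\perp$, a subspace of dimension $k-1$. It is orthogonal to $a_1$, because $a_1-cb_1$ is orthogonal to $L$. Let $\sigma$ be the orthogonal projection onto $a_1^\perp$. Then $\sigma$ fixes every point of $L'$, and $\|\sigma b_1\|=\|\sigma(b_1-ca_1)\|\le r$ by (1).

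Decompose any $q\in Q$ into orthogonal parts,
$$q=\lambda_1b_1+g+e,\qquad g\in L',\quad e\perp L,\quad \|e\|\le r.$$
We have $|\lambda_1|\le1$, since $\|q\|\le\|a_1\|=\|b_1\|$. Therefore
$$\|\sigma q-g\|=\|\lambda_1\sigma b_1+\sigma e\|\le2r.$$
Moreover, $\sigma q-q$ is a multiple of $a_1$, so $\operatorname{proj}(L',\sigma q)=\operatorname{proj}(L',q)=g$.

Thus the induction hypothesis applies to $L'$, the set $\sigma Q$, whose greedy vectors are $a_2,a_3,\dots$, and the bound $2r$. It gives $b_2,\dots,b_k\in L'$ with $\|b_j-a_j\|\le2^{j-1}\cdot2r$, such that each $g$ above equals $\sum_{j\ge2}\lambda_jb_j$ with all $|\lambda_j|\le1$. This proves (i), and (ii) follows from $\operatorname{proj}(L,q)=\lambda_1b_1+g$. ∎

## 3 Minimum Radius $k$-flat

Fix $P$, $0\le k<d$ and $0<\varepsilon\le1$, and set
$$\eta=\frac{\varepsilon}{2k+2},\qquad I=\left\lceil\frac{4^{k+2}}{\eta^2}\right\rceil .$$

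**The Algorithm.** We maintain vectors $a_0,\dots,a_k$ and the flat $\mathcal F=a_0+\operatorname{span}(a_1,\dots,a_k)$. Initially $a_0$ is any point of $P$, and $a_1,\dots,a_k$ are the first $k$ greedy vectors of $P-a_0$. The following two steps are repeated $I$ times.

1. Find a point $p\in P$ farthest from $\mathcal F$, and let $w=p-\operatorname{proj}(\mathcal F,p)$.
2. Obtain an index $j\in\{0,\dots,k\}$ and a sign $s\in\{-1,+1\}$ from an oracle, and replace $a_j$ by $a_j+s\eta w$.

The output is the flat of least radius seen in Step 1. If its dimension is below $k$, we enlarge it to a $k$-flat, which cannot increase the radius.

**Proof of Correctness.** We show that suitable oracle answers produce a flat of radius at most $(1+\varepsilon)R$, where $R=R_k^{opt}(P)$. Fix an optimal $k$-flat $\mathcal F^{opt}$, and write $p'=\operatorname{proj}(\mathcal F^{opt},p)$ for $p\in P$.

Consider the initial vectors. Put $b_0=a_0'$, and let $L$ be the linear subspace with $\mathcal F^{opt}=b_0+L$. For $p\in P$, the projection of $p-a_0$ onto $L$ is $p'-b_0$, and it lies within distance $\|p-p'\|+\|a_0-b_0\|\le2R$ of $p-a_0$. Apply Lemma 2.2 with $Q=P-a_0$ and $r=2R$. We obtain $b_1,\dots,b_k$ such that every $p\in P$ satisfies
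$$p'=\sum_{j=0}^k\lambda_jb_j,\qquad\text{with }\lambda_0=1\text{ and all }|\lambda_j|\le1. \tag{2}$$
The $b_j$ stay fixed from now on, and are not known to the algorithm. Define the potential
$$\Phi=\sum_{j=0}^k\|b_j-a_j\|^2 .$$
Initially $\|b_j-a_j\|\le2^{j+1}R$ for $0\le j\le k$, so $\Phi\le4^{k+2}R^2$.

Now consider an iteration in which the radius $\|w\|$ of $\mathcal F$ exceeds $(1+\varepsilon)R$. Take the coefficients (2) of the farthest point $p$, and use them with the current vectors to form $x=\sum_{j=0}^k\lambda_ja_j$. Since $\lambda_0=1$, the point $x$ lies on $\mathcal F$. Since $w$ is perpendicular to $\mathcal F$, we have $\langle w,p-x\rangle=\|w\|^2$. Hence
$$
\begin{aligned}
\sum_{j=0}^k\lambda_j\langle w,b_j-a_j\rangle
&=\langle w,p'-x\rangle=\|w\|^2-\langle w,p-p'\rangle\\
&\ge\|w\|^2-R\|w\|\ge\frac{\varepsilon}{1+\varepsilon}\|w\|^2\ge(k+1)\eta\|w\|^2 .
\end{aligned}
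$$
As all $|\lambda_j|\le1$, some index $j$ and sign $s$ satisfy $s\langle w,b_j-a_j\rangle\ge\eta\|w\|^2$. Let the oracle give this answer. The change in $\Phi$ is then
$$-2\eta s\langle w,b_j-a_j\rangle+\eta^2\|w\|^2\le-\eta^2\|w\|^2<-\eta^2R^2 .$$

If the radius exceeded $(1+\varepsilon)R$ in all $I$ iterations, we would end with $\Phi<4^{k+2}R^2-I\eta^2R^2\le0$. This is impossible, so some flat seen in Step 1 has radius at most $(1+\varepsilon)R$. The argument also covers $R=0$.

**Removing the Oracle.** We run the algorithm on all $(2k+2)^I$ sequences of answers and keep the best output. An iteration takes $O(nd(k+1)^2)$ time, by orthogonalizing $a_1,\dots,a_k$ and projecting each input point. The same bound covers the initialization and the final enlargement. Since
$$I\log(2k+2)=O\!\left(\frac{4^k(k+1)^2\log(2k+2)}{\varepsilon^2}\right)=O\!\left(\frac{5^k}{\varepsilon^2}\right),$$
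we have proved the following.

**Theorem 3.1** *There is a deterministic algorithm that, for any set $P$ of $n$ points in $\mathbb{R}^d$, any $0\le k<d$ and any $0<\varepsilon\le1$, finds a $k$-flat $\mathcal F$ with $\mathcal{RD}(\mathcal F,P)\le(1+\varepsilon)R_k^{opt}(P)$ using $nd\cdot\exp(O(5^k/\varepsilon^2))$ arithmetic operations and comparisons. The implied constant is absolute.*

**Corollary 3.2** *For $d\ge2$ and $0<\varepsilon\le1$, a line $\ell$ with $\mathcal{RD}(\ell,P)\le(1+\varepsilon)R_1^{opt}(P)$ can be found deterministically in $nd\cdot2^{O(1/\varepsilon^2)}$ time.*

## 4 Conclusions

Linear-time fitting of a $k$-flat, for fixed $k$ and $\varepsilon$, reduces to a perceptron-type iteration with $2k+2$ choices per step. Unless P = NP, the running time cannot be made polynomial in $n$, $d$ and $1/\varepsilon$ together, even for lines [HV04, Section 4]. Our dependence on $k$ is doubly exponential only because $r$ doubles in the induction of Lemma 2.2. Starting vectors admitting targets that satisfy (2) with $\Phi\le\operatorname{poly}(k)R^2$ would reduce the search to $\exp(\operatorname{poly}(k)/\varepsilon^2)$ sequences, with no change to the iteration. We have not treated outliers or the fitting of several flats.
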